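# Local Smoothness and the Curse of Dimensionality in Additive Models with an Unknown Dependent Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation at a point in an additive model with $D\ge2$ covariates when smoothness is assumed only locally. The design density is unknown, is bounded above and below, and has no prescribed smoothness. Its relative deviation from the product of its marginals is at most $\kappa\le1$. If every component has a Taylor remainder of order $\beta$ at the point, the minimax mean squared error has the exact order
$$n^{-2\beta/(2\beta+1)}+\big(\kappa^{D-1}n^{-\beta}\big)^{2/(2\beta+D)}.$$
Thus, for any fixed $\kappa>0$, no smoother and no bandwidth selector improves on the rate of unrestricted $D$-variate regression. We also obtain the exact order when the components are smooth on a shrinking neighbourhood. When a global Hölder condition of order $\alpha$ is added to the Taylor condition and $\kappa>0$ is fixed, we determine the minimax exponent. It remains the $D$-variate one exactly when $\alpha\le\beta/(2\beta+D)$. For the worst-case conditional error, this exponent holds even under the uniform design. Derivatives are covered as well.

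**Key Words:** Local Bandwidth, Minimax Lower Bound, Taylor Class, Backfitting, SiZer Map.

## 1. INTRODUCTION

The additive regression model
$$Y=m(\mathbf X)+\varepsilon,\qquad m(\mathbf x)=\sum_{d=1}^D m_d(x_d),\tag{1}$$
owes much of its popularity to Stone (1985), who showed that globally smooth components can be estimated at the univariate rate. Opsomer and Ruppert (1997) obtained pointwise results for bivariate backfitting under the design condition
$$\sup\left|\frac{f(x_1,x_2)}{f_1(x_1)f_2(x_2)}-1\right|<1.\tag{2}$$

Martínez-Miranda, Raya-Miranda, González-Manteiga and González-Carmona (2005) introduced a local bandwidth selector for (1), which minimises a wild bootstrap estimate of the conditional mean squared error at each point. Their analysis assumes (2) and global smoothness, and it reduces backfitting to a sum of univariate smoothers.

A local bandwidth is useful because it can exploit local smoothness. With one covariate, a bound $|m(t)-p(t)|\le L|t-x|^\beta$ on the Taylor remainder at the single point $x$ already gives the mean squared error $n^{-2\beta/(2\beta+1)}$. This is the class of Sacks and Ylvisaker (1978), used by Fan (1993) to establish the efficiency of local linear smoothing. Replacing it by a Hölder class changes only constants (Armstrong and Kolesár, 2020). One might therefore hope that, under (2), a good local selector combines both advantages and attains the univariate rate from local smoothness alone.

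The closest results for additive models keep the component of interest globally smooth and allow the others to be rougher (Horowitz, Klemelä and Mammen, 2006; van de Geer and Muro, 2014). In particular, Wahl (2014) proved that a component of smoothness $\beta$ has the univariate integrated risk when the nuisance smoothness exceeds $\beta/(2\beta+1)$. Ferrere, Gamboa and Loubes (2026) found slower integrated rates under unknown designs, for classes in which smoothness is imposed on the products $f_dm_d$. To our knowledge, the minimax risk of (1) under local smoothness has not been determined.

In the present paper we show that the two advantages cannot be combined. Theorem 1 gives the exact order of the risk as a function of the sample size, the left side of (2), and the radius on which the components are smooth. Under the Taylor condition alone, independent covariates give the univariate rate, while any fixed allowance for dependence gives the $D$-variate rate. Theorem 2 shows that the $D$-variate exponent survives a positive amount of global smoothness, and it finds the whole transition to the univariate exponent.

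The first lower bound builds on the device of Robins and Ritov (1997), in which a rapidly varying function acts as an unobserved variable. The second requires priors on the design that remain effective when observations share a cell. Such priors were constructed for variance estimation by Aronow and Lopatto (2026), who also use a sparse graph of neighbouring observations and reweight the prior to remove a normalising constant. Our construction first runs backfitting with interpolating smoothers and then reproduces its output as a Gaussian posterior mean.

Section 2 defines the estimators and the risks. Section 3 states the results, and Section 4 applies them to bandwidth selectors and SiZer maps. Section 5 contains some conclusions, and the proofs are in the Appendix.

## 2. NOTATION AND PRELIMINARY DEFINITIONS

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent observations from (1), with $\mathbf X_i=(X_{1i},\dots,X_{Di})^T\in[-1,1]^D$ and $D\ge2$. The intercept is absorbed in the components. The design density is $f$, its marginals are $f_d$, and the estimation point is the origin.

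Fix $\beta>0$ and an integer $0\le\nu<\beta$. Let $p_d$ be the Taylor polynomial of $m_d$ at zero of degree less than $\beta$, as in H3 below. The target is
$$T(m)=\partial_1^\nu p(\mathbf 0),\qquad p(\mathbf x)=\sum_d p_d(x_d).$$
It equals $m(\mathbf 0)$ for $\nu=0$ and $m_1'(0)$ for $\nu=1$. We write $\|\cdot\|_q$ for the $\ell^q$ norm of a vector and for the induced norm of a matrix.

Both estimators below are linear in the responses. Besides a bandwidth $h$, they use a window $\delta\in[h,1]$ outside which the data are discarded. Such a window was used by Park and Seifert (2010) to handle nonadditive functions.

### 2.1. Estimation by combining local fits

For a box $R$ centred at the origin, let $\widehat p_R$ be the least squares fit of an additive polynomial of degree less than $\beta$ to the observations in $R$. Put $R_0=[-\delta,\delta]^D$ and $R_d=R_0\cap\{|x_d|\le h\}$. Define
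$$\widehat T^{C}_{h,\delta}=\partial_1^\nu\Big\{\sum_{d=1}^D\widehat p_{R_d}-(D-1)\widehat p_{R_0}\Big\}(\mathbf 0).\tag{3}$$
This is the combination familiar from blending interpolation. For $\delta=h$ it reduces to a single local fit on a $D$-dimensional cube.

### 2.2. Estimation by smoothing an additive regressogram

Let $K$ be a bounded function on $[-1,1]$ with $\int t^jK(t)\,dt=\nu!\,\mathbf 1\{j=\nu\}$ for all integers $0\le j<\beta$. For an additive function $g$, put
$$T_h(g)=h^{-\nu}\sum_d\int_{-1}^1K(t)g_d(ht)\,dt,$$
where the sum is over all $d$ if $\nu=0$, and over $d=1$ only if $\nu\ge1$. This quantity does not depend on how constants are shared among the components.

Divide $[-\delta,\delta]$ into $N$ equal cells. Let $\widehat g$ be the least squares fit, to the observations in $R_0$, of an additive function whose components are constant on the cells. Define
$$\widehat T^{R}_{h,\delta}=T_h(\widehat g)=\sum_iw_iY_i.\tag{4}$$
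The idea of smoothing an undersmoothed additive fit is that of Horowitz et al. (2006) and Wahl (2014).

### 2.3. The local error criterion

Fix $\sigma,L>0$ and $B>1$. The parameters $\kappa,r\in[0,1]$ may depend on $n$.

**Assumptions:**

**H1.** $\mathrm E(\varepsilon\mid\mathbf X)=0$ and $\mathrm E(\varepsilon^2\mid\mathbf X)\le\sigma^2$.

**H2.** $B^{-1}\le2^Df\le B$ and $\sup|f/\prod_df_d-1|\le\kappa$.

**H3.** For each $d$ there is a polynomial $p_d$ of degree less than $\beta$, with coefficients bounded by $L$, such that
$$|m_d(t)-p_d(t)|\le L|t|^\beta,\qquad |t|\le1.$$
If $r>0$, then on $[-r,r]$ the derivative of $m_d$ of order $\lceil\beta\rceil-1$ also exists and is Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$.

**H4.** $|m_d(s)-m_d(t)|\le L|s-t|^\alpha$ on $[-1,1]$ for each $d$, where $0<\alpha\le\min(1,\beta)$ is fixed.

The minimax risk is
$$\mathcal R_n(\kappa,r)=\inf_{\widehat T}\ \sup_{\text{H1–H3}}\mathrm E\{\widehat T-T(m)\}^2,$$
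with the infimum over all estimators. We write $\mathcal R_n^\alpha(\kappa)$ for the same quantity when $r=0$ and H4 is added. For that class of functions we also consider the conditional minimax risk
$$\mathcal R_n^\alpha[\mathbf X]=\inf_{\widehat T}\ \sup_{\text{H1, H3, H4}}\mathrm E\big[\{\widehat T-T(m)\}^2\mid\mathbf X_1,\dots,\mathbf X_n\big].$$

The letters $c,C$ denote positive constants that depend only on fixed parameters, and never on $n$, $\kappa$ or $r$.

## 3. MINIMAX RATES UNDER LOCAL SMOOTHNESS

### 3.1. The exact order of the risk

We first record the properties of the weights in (4).

**Lemma 1.** *Assume $B^{-1}\le2^Df\le B$ and fix $\tau\in(0,1)$. Let $n_\delta=n\delta^D$ be sufficiently large and take $N=\lceil n_\delta^{1-\tau}\rceil$. With probability at least $1-C\exp(-cn_\delta^{\tau/2})$, the fit $\widehat g$ is unique and*
$$\sum_i|w_i|\le Ch^{-\nu},\qquad\sum_iw_i^2\le\frac{Ch^{-2\nu}}{nh\delta^{D-1}}.\tag{5}$$

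Now define $h_n$ and $\delta_n$ by the equations
$$nh_n^{2\beta+1}\delta_n^{D-1}=1,\qquad\delta_n=\min\big\{1,\ \max(r,\ h_n\kappa^{-1/\beta})\big\},\tag{6}$$
where negative powers of zero are infinite. The unique solution has
$$h_n=\max\Big[n^{-\frac1{2\beta+1}},\ \min\Big\{(nr^{D-1})^{-\frac1{2\beta+1}},\ \big(\kappa^{(D-1)/\beta}/n\big)^{\frac1{2\beta+D}}\Big\}\Big].$$

**Theorem 1.** *For all sufficiently large $n$ and all $\kappa,r\in[0,1]$,*
$$c\,h_n^{2(\beta-\nu)}\le\mathcal R_n(\kappa,r)\le C\,h_n^{2(\beta-\nu)}.$$
*The lower bound holds even if the errors are $N(0,\sigma^2)$ and independent of the covariates, and $f$ and $m$ are infinitely differentiable, with no further bounds on their derivatives.*

**Remark 1.** The effective sample size is $nh_n\delta_n^{D-1}$, which lies between the $D$-variate value $nh_n^D$ and the univariate value $nh_n$. Additivity can be exploited as far as the components are smooth, or as far as the confounding bias $\kappa\delta^\beta$ stays below $h^\beta$, and no further. For fixed $\kappa>0$, the univariate rate holds only if $r$ stays away from zero. For $r=0$, it holds only if $\kappa=O(n^{-\beta/(2\beta+1)})$.

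**Remark 2.** It matters that $f$ is unknown. If it is known, weight the fits in (3) by $1/f(\mathbf X_i)$. The proof of the upper bound then applies with the uniform density in place of $\prod_df_d$ and with $\kappa=0$, and it gives the univariate rate.

### 3.2. Adding a global Hölder condition

The functions behind Theorem 1 oscillate on an arbitrarily fine scale, and H4 excludes this. Under H4, observations that are close in one coordinate have similar values of that component, so differences of responses carry information. The next construction shows how that information can be suppressed.

Let $b(t)=t^\nu b_0(t)$, where $b_0$ is a smooth function with values in $[0,1]$, supported on $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Put $b_h(\mathbf x)=b(x_1/h)$. Let $\psi\ge0$ be smooth and supported on $[-1,1]$, with $\sum_{j\in\mathbb Z}\psi(t-j)^2=1$.

Fix $\rho,\tau\in(0,1)$, and set $h=n^{-\rho}$ and $\eta=n^{-1-\tau}$. Let $\phi(\mathbf x)$ be the vector with entries
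$$\psi(x_d/\eta-j),\qquad1\le d\le D,\quad h\le|j|\eta\le2.$$
Let $\phi_d(\mathbf x)$ be the same vector with the entries belonging to coordinates other than $d$ set to zero. Define
$$\mathbf a_d=\sum_i\phi_d(\mathbf X_i)b_h(\mathbf X_i),\qquad\mathbf A_d=\sum_i\phi_d(\mathbf X_i)\phi(\mathbf X_i)^T.$$
Put $S=\lfloor1/\tau\rfloor+1$. Starting from $\mathbf u=0$, perform $J=2SD$ backfitting steps
$$\mathbf u\leftarrow\mathbf u-\mathbf a_d-\mathbf A_d\mathbf u,\qquad d=1,\dots,D,1,\dots,D,\dots\tag{7}$$

**Lemma 2.** *There is a set $\mathcal G$ of designs, whose probability tends to one uniformly over densities with $2^Df\le B$, on which*
$$\|\mathbf a_d\|_\infty+\|\mathbf A_d\|_\infty+\|\mathbf A_d^T\|_\infty\le C\quad(d=1,\dots,D)$$
*and the final function $g=b_h+\mathbf u^T\phi$ satisfies*
$$\sum_ig(\mathbf X_i)^2\le Cnh^D\log n.$$

The bump $b_h$ is visible to about $nh$ observations. The additive function $g$ agrees with it near the origin, but is hardly more visible than a $D$-dimensional bump.

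**Theorem 2.** *Let*
$$\rho=\operatorname{median}\Big\{\frac1{2\beta+D},\ \frac\alpha\beta,\ \frac1{2\beta+1}\Big\}.$$

*(a) For every fixed $\kappa\in(0,1]$,*
$$\mathcal R_n^\alpha(\kappa)=n^{-2(\beta-\nu)\rho+o(1)}.$$

*(b) Let $f$ be any density with $B^{-1}\le2^Df\le B$, and let $\zeta>0$. On an event whose probability tends to one,*
$$n^{-2(\beta-\nu)\rho-\zeta}\le\mathcal R_n^\alpha[\mathbf X]\le n^{-2(\beta-\nu)\rho+\zeta}.$$

*Both lower bounds hold with $N(0,\sigma^2)$ errors independent of the covariates.*

**Remark 3.** Additivity does not improve the $D$-variate exponent when $\alpha\le\beta/(2\beta+D)$. It gives the univariate exponent exactly when $\alpha\ge\beta/(2\beta+1)$. The latter number is the one in the sufficient condition of Wahl (2014).

**Remark 4.** In (b) the least favourable function may depend on the observed covariates, which is why the result includes the uniform design. In (a) it must be chosen before sampling. The proof shows that a polynomially small perturbation of the uniform density makes up for this difference.

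## 4. CONSEQUENCES FOR BANDWIDTH SELECTORS AND SIZER

### 4.1. Local bandwidth selectors

Backfitting, marginal integration and mixed methods are all subject to the lower bounds, whatever data-driven bandwidths and pilots they use. For $D=2$, $\beta=2$ and $\nu=0$, the minimax mean squared errors are as follows.

| Conditions | Order of the risk |
|---|---|
| $\kappa=0$, or $r>0$ fixed | $n^{-4/5}$ |
| $r=0$ | $n^{-4/5}+\kappa^{1/3}n^{-2/3}$ |
| $\kappa>0$ fixed | $\min\{(nr)^{-4/5},\ n^{-2/3}\}$ |
| $r=0$, $\kappa>0$ fixed, H4 | $n^{-2\operatorname{median}\{1/3,\ \alpha,\ 2/5\}+o(1)}$ |

These bounds do not contradict the consistency theorem of Martínez-Miranda et al. (2005), which concerns a fixed, globally smooth model. They show that no uniform $n^{-4/5}$ guarantee can be obtained from the Taylor condition, even if the constant 1 in (2) is replaced by an arbitrarily small positive number.

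### 4.2. An example

Take $D=\beta=2$, $r=0$, $L\ge1$, $B\ge3/2$ and normal errors. Let $s(t)$ consist of independent fair signs on $N$ equal cells of $[-1,1]$, and put
$$m(\mathbf x)=s(x_2)x_2^2,\qquad f(\mathbf x)=\tfrac14\big\{1+\tfrac\kappa3\cos(\pi x_1)s(x_2)\big\}.$$
Every realisation satisfies H1–H3 and has $m(\mathbf 0)=0$.

As $N\to\infty$ with $n$ fixed, the probability that two observations share a cell tends to zero. The law of the sample therefore converges in total variation to that of a model with uniform design and regression function $\frac\kappa3\cos(\pi x_1)x_2^2$. The best additive approximation of this function equals $\kappa/9$ at the origin.

A rough additive model can thus imitate a smooth interaction. Any procedure that converges to the best additive approximation in the limiting model fails to be uniformly consistent under H1–H3 for fixed $\kappa>0$. The shrinking window in (3) is what prevents this failure.

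### 4.3. SiZer maps

Suppose that a colour in a SiZer map (Chaudhuri and Marron, 1999) is read as a statement about $m_1'(0)$ itself, rather than about a smoothed derivative. Take $\beta=2$ and $\nu=1$. The proof of Theorem 1 shows that every test of $m_1'(0)=0$ against $m_1'(0)=ch_n$ has worst-case error probabilities adding to at least $1/2$. For $r=0$ and fixed $\kappa>0$, the smallest uniformly detectable slope is therefore of order $n^{-1/(4+D)}$, compared with $n^{-1/5}$ under independence.

## 5. CONCLUDING REMARKS

With an unknown, dependent and possibly rough design, the univariate rate at a point depends on the behaviour of the components far beyond the local bandwidth. Theorems 1 and 2 quantify this dependence, and the linear estimators (3) and (4) attain the stated rates.

These estimators use the parameters of the class, and we have not studied a data-driven choice of $(h,\delta)$. Nor have we determined the factor $n^{o(1)}$ in Theorem 2, the rate under H4 when $\kappa\to0$, or the unconditional rate when $f$ is confined to a fixed Hölder ball.

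## APPENDIX: PROOFS

We use Le Cam's argument in the following form (Tsybakov, 2009, Chapter 2). Suppose that two priors on admissible models give $T$ the constant values $t_0$ and $t_1$, and that the resulting laws of the sample are within total variation $1/2$. Then every estimator satisfies
$$\sup\mathrm P\{|\widehat T-T|\ge|t_1-t_0|/2\}\ge1/4.\tag{8}$$

For $\theta\le ch^\beta$ with $c$ small, the function $\theta b_h$ satisfies H3 for every $r$, with $p_1(t)=\theta(t/h)^\nu$. It also satisfies H4, and $T(\theta b_h)=\nu!\,\theta h^{-\nu}$.

**Proof of Lemma 1.** Let $\chi(\mathbf x)\in\{0,1\}^{DN}$ list the cell indicators of the $D$ coordinates, with $\chi=0$ outside $R_0$. The vectors $v$ with $v^T\chi\equiv0$ are those that are constant on each of the $D$ blocks, with constants adding to zero. Let $\Pi$ be the orthogonal projection onto this space. Its entries are bounded by $1/N$. Put
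$$M=\frac N{\delta^D}\mathrm E\chi\chi^T+\Pi,\qquad\widehat M=\frac N{n_\delta}\sum_i\chi(\mathbf X_i)\chi(\mathbf X_i)^T+\Pi.$$

Write $v_d$ for the blocks of $v$ and $\bar v_d$ for their averages. Under the uniform density,
$$N\delta^{-D}\mathrm E(v^T\chi)^2=\sum_d\|v_d-\bar v_d\mathbf 1\|_2^2+N\Big(\sum_d\bar v_d\Big)^2.$$
If $\Pi v=0$, the averages are equal and this lies between $\|v\|_2^2$ and $D\|v\|_2^2$. Hence, under $f$, the eigenvalues of $M$ lie in $[B^{-1},BD]$.

The matrix $M$ is the sum of a diagonal matrix with entries in $[B^{-1},B]$ and a matrix $G$ with entries $O(1/N)$. If $Mv=y$, then
$$\|Gv\|_\infty\le CN^{-1/2}\|v\|_2\le CN^{-1/2}\|y\|_2\le C\|y\|_\infty,$$
and so $\|v\|_\infty\le C\|y\|_\infty$. By symmetry, $\|M^{-1}\|_1\le C$.

We apply the matrix Bernstein inequality (Tropp, 2012). For independent centred symmetric $q\times q$ matrices with $\|Z_i\|_2\le a$ and $\|\sum\mathrm EZ_i^2\|_2\le v_0$, it states that
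$$\mathrm P\Big\{\Big\|\sum Z_i\Big\|_2>t\Big\}\le2q\exp\{-t^2/(2v_0+2at/3)\}.$$
Here $a,v_0\le CN/n_\delta$. Thus $\|\widehat M-M\|_2\le n_\delta^{-\tau/4}$ with the probability claimed, and we work on this event. In particular $\widehat M$ is invertible, so $\widehat g$ is unique.

The matrix $\widehat M-\Pi$ has nonnegative entries, and each row sum is $D$ times the diagonal entry, which is at most $B+1$. Consequently $H=M^{-1}(M-\widehat M)$ satisfies
$$\|H^j\|_1\le\min\big\{C^j,\ \sqrt{DN}\,(Bn_\delta^{-\tau/4})^j\big\}.$$
Use the first bound for $j\le4/\tau$ and the second for larger $j$. Since $\widehat M^{-1}=\sum_{j\ge0}H^jM^{-1}$, we obtain $\|\widehat M^{-1}\|_1\le C$.

Write $T_h(v^T\chi)=k^Tv$. Then $\Pi k=0$, $\|k\|_1\le Ch^{-\nu}$ and $\|k\|_\infty\le Ch^{-\nu}\delta/(Nh)$. The weights are $w_i=(N/n_\delta)\chi(\mathbf X_i)^T\widehat M^{-1}k$. Therefore
$$\sum|w_i|\le(B+1)\|\widehat M^{-1}k\|_1,\qquad\sum w_i^2=\frac N{n_\delta}k^T\widehat M^{-1}k\le\frac{CN}{n_\delta}\|k\|_1\|k\|_\infty,$$
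which gives (5). □

**Proof of Theorem 1.** Write $h=h_n$ and $\delta=\delta_n$. Note that $h\le\delta$ and $h\le n^{-1/(2\beta+D)}$.

*Upper bound when $\kappa\delta^\beta\le h^\beta$.* Let $R=\prod_d[-s_d,s_d]$ be one of the boxes in (3), with volume $|R|$. Let $z(\mathbf x)$ list the constant 1 and the monomials $(x_d/s_d)^j$, $1\le j<\beta$. The matrix
$$\widehat\Gamma_R=\frac1{n|R|}\sum_{\mathbf X_i\in R}z(\mathbf X_i)z(\mathbf X_i)^T$$
has expectation at least $2c_0I$, with $c_0>0$ depending only on $B,\beta,D$. By Bernstein's inequality for its entries, $\widehat\Gamma_R\ge c_0I$ except with probability $C\exp(-cn|R|)$. If this fails for some box, we estimate $T$ by zero. Since $T$ is bounded and $n|R|\ge h^{-2\beta}$, the contribution to the risk is negligible.

Let $p_{d,s}$ be the projection of $m_d$ onto polynomials of degree less than $\beta$ in $L^2([-s,s],f_d)$. By H3 and the bounds on $f_d$, the coefficients of $p_{d,s}-p_d$ in the basis $(t/s)^j$ are $O(s^\beta)$. Put $p_R=\sum_dp_{d,s_d}$. Then $|m-p_R|\le C\delta^\beta$ on $R$. Each $m_d-p_{d,s_d}$ is orthogonal to the polynomials in its own variable, including constants, so
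$$\int_Rz\,(m-p_R)\prod_df_d=0.\tag{9}$$

The coefficient vector of $\widehat p_R-p_R$ is $\widehat\Gamma_R^{-1}V_R$, where
$$V_R=\frac1{n|R|}\sum_{\mathbf X_i\in R}z(\mathbf X_i)\{Y_i-p_R(\mathbf X_i)\}.$$
By (9) and H2, $\|\mathrm EV_R\|_2\le C\kappa\delta^\beta$. By H1, $\mathrm E\|V_R-\mathrm EV_R\|_2^2\le C/(n|R|)$. The projections at scale $\delta$ cancel in (3), because
$$\sum_dp_{R_d}-(D-1)p_{R_0}=\sum_dp_{d,h}.$$
The risk is therefore at most
$$Ch^{-2\nu}\Big\{h^{2\beta}+\kappa^2\delta^{2\beta}+\frac1{nh\delta^{D-1}}\Big\}\le Ch^{2(\beta-\nu)}.$$

*Upper bound when $\kappa\delta^\beta>h^\beta$.* In this case $\delta=r$. Use (4) with $\tau=\beta/(2\beta+1)$, replacing it by zero if the conclusions of Lemma 1 fail. This event is negligible, since $n_\delta=\delta h^{-2\beta-1}\ge h^{-2\beta}$.

The estimator reproduces $T_h$ on additive step functions, and $|T_h(m)-T(m)|\le Ch^{\beta-\nu}$. If each component is uniformly within $\omega$ of a step function on $[-\delta,\delta]$, then (5) bounds the conditional mean squared error by
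$$Ch^{-2\nu}\Big\{h^{2\beta}+\omega^2+\frac1{nh\delta^{D-1}}\Big\}.\tag{10}$$
By H3 we may take $\omega=C(\delta/N)^{\min(1,\beta)}$. Moreover $\delta/N\le h^{2\beta+1}n_\delta^\tau\le h^{\beta+1}$. Thus $\omega\le Ch^\beta$, as required.

*Lower bound.* Put $\theta=c_1Lh^\beta$, with $c_1\le1$ small. If $\delta=1$, compare $m=0$ with $m=\theta b_h$ under the uniform design. The Kullback–Leibler divergence is at most $nh\theta^2/(2\sigma^2)\le Cc_1^2$, and (8) applies by Pinsker's inequality.

Suppose that $\delta<1$, so that $\delta\ge r$ and $h^\beta\le\kappa\delta^\beta$. Put $a=L\delta^\beta$, which gives $\theta/a\le c_1\kappa$. Let
$$s(t)=(|t|/\delta)^\beta\,\mathbf 1\{|t|>\delta\},$$
and let $[u]_s$ denote the point of $[-s,s]$ nearest to $u$.

Divide $[-1,1]$ into $N$ equal cells. For $d=2,\dots,D$, let $U_d(t)$ be constant on the cells, with all values independent and of density $\pi(u)=\frac12\exp(-|u|)$. Write $U(\mathbf x)=(U_2(x_2),\dots,U_D(x_D))$. The functions
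$$m^0_U(\mathbf x)=a\sum_{d\ge2}[U_d(x_d)]_{s(x_d)},\qquad m_U^1=m_U^0+\theta b_h$$
satisfy H3, and their targets are $0$ and $\nu!\,\theta h^{-\nu}$.

The first prior uses $m_U^0$ and the uniform design. To define the second, let $d^*\ge2$ be the first index that maximises $|x_d|$ over $d\ge2$, and put
$$q(\mathbf x,u)=\frac{\pi\{u_{d^*}+\theta b_h(\mathbf x)/a\}}{\pi(u_{d^*})},\qquad f_U(\mathbf x)=\frac{q(\mathbf x,U(\mathbf x))}{2^DZ_U},$$
where $Z_U$ normalises the density. Since $|\log q|\le c_1\kappa$, both $|\log(2^Df_U)|$ and the corresponding quantities for the marginals are at most $2c_1\kappa$. Hence H2 holds for small $c_1$. The second prior uses $(m_U^1,f_U)$, with the law of $U$ reweighted in proportion to $Z_U^n$.

Under the second prior, $(U,\mathbf X_1,\dots,\mathbf X_n)$ has density proportional to $\prod_iq(\mathbf X_i,U(\mathbf X_i))$ with respect to its law under the first. When no two observations share a cell in any coordinate, these factors involve disjoint sets of variables, and each integrates to one over its variables. The remaining event has mass tending to zero as $N\to\infty$ with $n$ fixed, because $q$ is bounded.

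It follows that the two laws of the sample converge in total variation to product laws $Q_0^n$ and $Q_1^n$, described as follows. Under both, $\mathbf X$ is uniform. Under $Q_0$,
$$Y=a\sum_{d\ge2}[V_d]_{s(X_d)}+\varepsilon,$$
with independent variables $V_d$ of density $\pi$. Under $Q_1$, the variable $V_{d^*}$ is replaced by $V_{d^*}-\theta b_h(\mathbf X)/a$, and $\theta b_h(\mathbf X)$ is added to $Y$.

These two changes cancel unless truncation occurs. Since truncation is monotone and 1-Lipschitz, the conditional means given $(\mathbf X,V)$ differ by at most
$$\theta\,\mathbf 1\{|X_1|\le h\}\,\mathbf 1\{|V_{d^*}|>s(X_{d^*})-1\}.$$
By convexity of the divergence and (6),
$$n\,\mathrm{KL}(Q_1,Q_0)\le Cn\theta^2h\int_{\mathbb R^{D-1}}\exp\{2-(\|y\|_\infty/\delta)^\beta\}\,dy\le Cn\theta^2h\delta^{D-1}\le Cc_1^2.$$
Choose $c_1$ small and then $N$ large. The lower bound follows from (8).

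Finally, each $f_U$ can be approximated in $L^1$ by smooth densities obeying the same two-sided bounds. Each component with $d\ge2$ can be approximated in $L^2$ by smooth functions that vanish on $[-\delta,\delta]$ and are bounded by $L|t|^\beta$. This leaves the target unchanged and changes the law of the sample arbitrarily little. Hence (8) also holds over smooth models. □

**Proof of Lemma 2.** Call coordinate $d$ of observation $i$ *far* if $|X_{di}|>h$. Join two observations by an edge of colour $d$ if their $d$th coordinates are both far and differ by at most $2\eta$. Call an observation *central* if it has no far coordinate, and *terminal* if it has exactly one. Call it *exceptional* if it is central or its connected component contains at least two terminal observations.

Let $\mathcal G$ be the set of designs for which:

(i) no $|X_{di}|$ lies in $[h-\eta,h+\eta]$;

(ii) every connected component has at most $S$ vertices;

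(iii) no cycle uses more than one colour, where a double edge counts as a cycle;

(iv) there are at most $nh^D\log n$ exceptional observations.

*Probability of $\mathcal G$.* The probability of an event involving $k$ observations is at most $B^k$ times its probability under the uniform design. Condition (i) fails with probability $O(n\eta)$. Counting coloured trees on $S+1$ vertices shows that (ii) fails with probability $O(n^{S+1}\eta^S)=O(n^{1-S\tau})$. In a cycle with more than one colour, the edges of each colour form a forest. Hence (iii) fails with probability at most $\sum_{k\ge2}(2BDn\eta)^k$. All three bounds tend to zero.

The expected number of central observations is at most $Bnh^D$. In a path between two terminal observations, each endpoint has $D-1$ coordinates in $[-h,h]$, and these coordinates are involved in no edge. The expected number of such paths is therefore at most
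$$h^{2D-2}\sum_{k\ge2}(Bn)^k(2D\eta)^{k-1}=O(nh^D),$$
because $D\ge2$. On (ii), each path accounts for at most $S$ exceptional observations. Markov's inequality now gives (iv) with probability tending to one.

*Norms.* On $\mathcal G$, the observations at which a given entry of $\phi$ is nonzero are mutually adjacent, so there are at most $S$ of them. Each vector $\phi(\mathbf x)$ has at most $2D$ nonzero entries, all bounded by one. This proves the first assertion.

*Residuals.* A step (7) multiplies the vector $(g(\mathbf X_i))_i$ by $I-\mathbf K_d$, where $\mathbf K_d$ has entries $\phi_d(\mathbf X_i)^T\phi_d(\mathbf X_{i'})\in[0,1]$. By (i), row and column $i$ of $\mathbf K_d$ vanish if coordinate $d$ of $i$ is not far, and the diagonal entry equals one if it is far. Nonzero off-diagonal entries correspond to edges of colour $d$. Thus $\|I-\mathbf K_d\|_\infty\le S$, and the final values of $g$ at the observations are bounded by $S^J$. By (iv), it suffices to show that they vanish at every nonexceptional observation.

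Expand the product of the $J$ matrices as a sum over walks. At a step of colour $d$, a walk with nonzero weight must stay where it is if coordinate $d$ is not far, and must move along an edge of colour $d$ otherwise. Central observations are isolated. A walk ending at a noncentral observation therefore moves at least once in every $D$ steps, and makes at least $2S$ moves. Since the colours occur cyclically, two consecutive moves have different colours unless the vertex between them is terminal.

A stretch of the walk with no terminal vertex in its interior cannot repeat a vertex, because the first repetition would contradict (iii). By (ii), such a stretch has at most $S-1$ moves. If the component has at most one terminal vertex, the walk cannot visit it twice, since two consecutive visits would bound such a stretch. The walk then consists of at most two stretches and has at most $2S-2$ moves. This contradiction completes the proof. □

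**Proof of Theorem 2.**

*Upper bounds.* Suppose that $\alpha\le\beta/(2\beta+D)$, and use (3) with $\delta=h=n^{-1/(2\beta+D)}$. Except with probability $C\exp(-cnh^D)$, we have $\widehat\Gamma_{R_0}\ge c_0I$ and $R_0$ contains at most $Cnh^D$ observations. Since $|m-p|\le Ch^\beta$ on $R_0$, the conditional bias is then $O(h^{\beta-\nu})$ and the conditional variance is $O(h^{-2\nu}/(nh^D))$, simultaneously for all admissible $m$.

For larger $\alpha$, use (4) with $\delta=1$, $h=n^{-\rho}$ and an arbitrarily small $\tau$. By H4, (10) holds with $\omega=Cn^{-\alpha(1-\tau)}\le Ch^\beta n^\tau$. Also $1/(nh)\le h^{2\beta}$. This proves the upper bound in (b). Estimating by zero on the negligible exceptional events gives the upper bound in (a).

*Preparation for the lower bounds.* If $\alpha\ge\beta/(2\beta+1)$, both lower bounds follow by comparing $0$ with $ch^\beta b_h$ for $h=n^{-1/(2\beta+1)}$. For (b), we use the fact that at most $2Bnh$ observations have $|X_{1i}|\le h$, with probability tending to one.

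Otherwise $h=n^{-\rho}$ satisfies
$$h^\beta\le n^{-\alpha},\qquad nh^{2\beta+D}\le1.\tag{11}$$
Fix a small $\tau>0$, use the notation of Lemma 2, and put $\theta=h^\beta n^{-3\tau}$. We claim that, for large $n$, the functions
$$m^\pm=\pm\theta(b_h+\mathbf z^T\phi),\qquad\|\mathbf z\|_\infty\le Cn^\tau\log n,\tag{12}$$
satisfy H3 with $r=0$, and H4. Indeed, each component of $\theta\mathbf z^T\phi$ vanishes on $[-h/2,h/2]$, is bounded by $2\theta\|\mathbf z\|_\infty$, and has $\alpha$-Hölder constant at most $C\theta\|\mathbf z\|_\infty\eta^{-\alpha}$. By (11), $\theta\|\mathbf z\|_\infty=o\{\min(h^\beta,\eta^\alpha)\}$, which proves the claim.

The targets in (12) are $\pm\nu!\,\theta h^{-\nu}$. If the two signs cannot be distinguished, (8) gives the lower bound $ch^{2(\beta-\nu)}n^{-6\tau}$, which suffices because $\tau$ is arbitrary.

*Lower bound in (b).* On $\mathcal G$ take $\mathbf z=\mathbf u$, which is bounded by Lemma 2 and (7). Then
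$$\sum_im^\pm(\mathbf X_i)^2\le C\theta^2nh^D\log n\le Cn^{-6\tau}\log n\to0.$$
The total variation between the two conditional normal laws therefore tends to zero.

*Lower bound in (a): the prior.* Expanding (7) gives
$$\mathbf u=\sum_wc_w\mathbf u_w,\qquad\mathbf u_w=\mathbf A_{d_\ell}\cdots\mathbf A_{d_2}\mathbf a_{d_1}.$$
The sum is over words $w=(d_1,\dots,d_\ell)$ of length $1\le\ell\le J$, and the integers $c_w$ depend only on $D$ and $J$.

Put $\gamma=n^{-\tau/J}$ and fix an integer $P\ge J/\tau$. For each word $w$, each $s=1,\dots,P$ and each $k=1,\dots,\ell$, introduce a vector $\xi^{w,s,k}$ of the same dimension as $\phi$. Their concatenation $\xi$ has dimension $O(n^{1+\tau})$. Define
$$F_\xi(\mathbf x)=\sum_{w,s}s\gamma\Big[b_h(\mathbf x)\,\phi_{d_1}(\mathbf x)^T\xi^{w,s,1}+\sum_{k=2}^\ell\{\phi_{d_k}(\mathbf x)^T\xi^{w,s,k}\}\{\phi(\mathbf x)^T\xi^{w,s,k-1}\}\Big],$$
$$f_\xi=\frac{\exp F_\xi}{2^DZ_\xi},\qquad\mathbf z(\xi)=\sum_wc_w\sum_{s=1}^P\lambda_s(s\gamma)^{-\ell}\xi^{w,s,\ell},$$
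where $Z_\xi$ normalises the density and $\lambda_s=(-1)^{s-1}\binom Ps$. These are Richardson extrapolation weights, which satisfy
$$\sum_s\lambda_s=1,\qquad\sum_s\lambda_ss^j=0\quad(1\le j<P).\tag{13}$$

On the cube $\|\xi\|_\infty\le\log n$ we have $\sup|F_\xi|\le C\gamma\log^2n\to0$, so $f_\xi$ satisfies H2 for large $n$. Also $\|\mathbf z(\xi)\|_\infty\le C\gamma^{-J}\log n$, as required in (12).

Give $\xi$ the prior density proportional to $Z_\xi^n\exp(-\|\xi\|_2^2/2)$ on this cube. The two hypotheses use the design $f_\xi$ and the functions $m^\pm$ with $\mathbf z=\mathbf z(\xi)$. The covariates have the same law under both. This law is a mixture of product laws satisfying H2, so $\mathcal G$ has probability tending to one.

*The posterior.* Fix a design in $\mathcal G$. Given the covariates, the density of $\xi$ on the cube is proportional to
$$\exp\Big\{-\|\xi\|_2^2/2+\sum_iF_\xi(\mathbf X_i)\Big\}.$$
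Without the restriction to the cube, this is a normal law under which the groups indexed by $(w,s)$ are independent.

To describe one group, put $t=s\gamma$ and $\mathbf a_w=(\mathbf a_{d_1}^T,0,\dots,0)^T$. Let $\mathbf H_w$ be the symmetric block matrix with $\mathbf A_{d_k}$ in position $(k,k-1)$, its transpose in position $(k-1,k)$, and zeros elsewhere. Lemma 2 gives $\|\mathbf H_w\|_2\le\|\mathbf H_w\|_\infty\le C$. The group has covariance $(I-t\mathbf H_w)^{-1}$ and mean
$$\sum_{j\ge0}t^{j+1}\mathbf H_w^j\mathbf a_w.$$
All coordinates thus have mean $O(\gamma)$ and variance at most 2. By a union bound, the cube has probability $1-o(1)$, uniformly on $\mathcal G$. Removing the restriction therefore changes each conditional law of the responses by $o(1)$ in total variation, and we remove it.

The last block of $\mathbf H_w^j\mathbf a_w$ is zero for $j<\ell-1$ and equals $\mathbf u_w$ for $j=\ell-1$. Hence
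$$t^{-\ell}\,\mathrm E\xi^{w,s,\ell}=\mathbf u_w+\sum_{j\ge1}t^j\mathbf v_{w,j},$$
where $\|\mathbf v_{w,j}\|_\infty\le C^{j+1}$ and $\mathbf v_{w,j}$ does not depend on $s$. By (13),
$$\|\mathrm E\mathbf z(\xi)-\mathbf u\|_\infty\le C\gamma^P\le C/n.$$

*Comparison.* Since $\mathbf z(\xi)$ is linear in $\xi$, the two conditional laws of $(Y_1,\dots,Y_n)$ are now normal. They have a common covariance matrix, which is at least $\sigma^2I$, and means $\pm\mu$ with $\mu_i=\theta\{g(\mathbf X_i)+O(1/n)\}$. By Lemma 2 and (11), their divergence is at most
$$2\|\mu\|_2^2/\sigma^2\le C\theta^2(nh^D\log n+n^{-1})\to0,$$
uniformly on $\mathcal G$. The total variation between the two laws of the whole sample therefore tends to zero, and (8) completes the proof. □
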